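# How Long Can a Slow State Stay Frozen?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes (MDPs) in which a slow state drifts while a fast state with $n$ values changes every period. Wang and Jiang (2023) proposed planning in such models by freezing the slow state for $T$ periods at a time. We ask how large $T$ can be when the slow state travels a distance of order one during the effective horizon $H=1/(1-\gamma)$, with no assumption on mixing or on the value function. If the logarithms of the fast transition probabilities are Lipschitz in the slow state, the answer is a fixed fraction of $H$. We give a frozen-state algorithm that reaches normalized regret $\varepsilon$ by solving a number of $n$-state MDPs that does not depend on $H$. This number is polynomial in $n/\varepsilon$ when the slow state is exogenous. When the fast state can push the slow state, it is $\varepsilon^{-O(n)}$, and we prove that every planner must inspect $\varepsilon^{-\Omega(n)}$ frozen models. If only the probabilities themselves are Lipschitz, no horizon-free bound exists.

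## 1 Introduction

Many operational systems make frequent decisions against a background that changes gradually, such as seasonal demand or the wear of a machine. The resulting MDPs have long horizons, and the background has time to change substantially before the horizon ends.

Wang and Jiang (2023) call these models *fast-slow MDPs*. Their frozen-state value iteration (FSVI) holds the slow state fixed for $T$ periods and solves the resulting small problems independently. It then links them through an upper-level problem with discount factor $\gamma^T$. The upper level has a horizon of about $H/T$, so one would like $T$ to be proportional to $H$.

Existing tools do not justify that choice. The regret bound for FSVI assumes a Lipschitz optimal value function, and it remains positive even if the slow state never moves. A simulation argument also fails, because freezing perturbs each transition by about $T/H$ and there are about $H$ transitions. The usual remedy is to assume that the fast state mixes quickly. That excludes irreversible decisions and rare failures.

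This paper shows that mixing is unnecessary. Once the transition probabilities vary slowly in relative terms, the cost of freezing depends on whether the fast state feeds back into the slow one.

### 1.1 Main Contributions

In this summary, values are normalized to $[0,1]$. The Lipschitz constants and the distance that the slow state can cover in $H$ periods are held fixed.

1. We bound the effect of freezing on the optimal value by a constant times $T/H+H^{-1/2}$. The constant does not depend on $H$ or on any mixing time, diameter or smallest transition probability. For an exogenous slow state, it is cubic in $n$. An additive truncation error can be made arbitrarily small, at the price of a larger constant.

2. We give a variant of FSVI that releases the slow state at random times. For an exogenous slow state in any dimension, it attains regret $\varepsilon$ by solving $\mathrm{poly}(n/\varepsilon)$ frozen MDPs. For a slowly time-varying MDP, $\tilde O(n^6/\varepsilon^2)$ suffice.

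3. For an endogenous slow state in a bounded set of fixed dimension, the same algorithm solves $\varepsilon^{-O(n)}$ frozen MDPs. We prove a lower bound of $\varepsilon^{-\Omega(n)}$ for all planners, already in dimension two.

4. We show that ordinary Lipschitz continuity of the transition probabilities is not enough. With four fast states and a clock as the slow state, every planner then needs $\Omega(\sqrt H)$ frozen models.

## 2 Related Work

The closest work is Wang and Jiang (2023). From it we take the fast-slow decomposition, the idea of freezing, and the two-level design with independent lower-level problems. That paper singles out exogenous slow states as an example, but gives them no better guarantee.

Two-timescale control has a long history in singular perturbation theory (Phillips and Kokotović, 1981; Altman and Gaitsgory, 1997). There one fixes the fast chain and averages over its ergodic behavior, so the estimates are not uniform over chains. Adiabatic theorems for Markov chains are stated in terms of mixing times (Kovchegov, 2010; Bradford, 2015). Recent regret bounds for planning in time-varying MDPs also assume mixing (Zhang, Nakahira and Qu, 2024). This includes the analysis by Musavi and Ornik (2026) of a model held fixed between updates.

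Bounds that depend only on the number of states are known for time-homogeneous models. A relative perturbation of size $\delta$ has an effect of order $n\delta$ on stationary distributions and normalized discounted values (O'Cinneide, 1993; Solan, 2003). Related estimates underlie horizon-free reinforcement learning (Li, Wang and Yang, 2021; Zhang, Ji and Du, 2022). Applied to a fast-slow MDP, these results count all slow-fast pairs. There can be $nH$ or more of those, so the bounds become vacuous.

For arbitrary time-inhomogeneous chains, no horizon-free analogue is possible. The literature on the coin problem gives a sensitivity of order $(\log H)^{n-2}$ for fixed $n$ (Steinberger, 2013; Cohen, Ganor and Raz, 2014). Moreover, $O(\log H)$ states can detect a relative bias of $H^{-c}$ for any $c<1/3$ (Braverman, Garg and Zamir, 2021). We show that slow variation removes this sensitivity from the optimal value. To our knowledge, no earlier guarantee for slowly varying MDPs is both horizon-free and mixing-free.

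Several ingredients are borrowed. Replacing a deterministic duration by random stages goes back to Erlang and is used by Carr (1998). Replacing small steps by rare larger ones with the same mean is the Markov chain approximation of Kushner and Dupuis (2001). The resulting recursion is an implicit Euler scheme (Crandall and Pazy, 1972) and a form of operator splitting (Rakhsha et al., 2022). The potential in Lemma B.1 is a weighted version of the sum of pairwise distances used by Braverman, Rao, Raz and Yehudayoff (2014). Lemma A.1 is a discrete relative of Tanaka's formula.

## 3 Fast-Slow MDPs

This section defines the model and the two errors that we study. The table collects frequently used notation.

| Symbol | Description |
|---|---|
| $\mathcal X,\ \mathcal Y,\ n$ | Slow space, fast space, number of fast states |
| $H$ | Effective horizon $1/(1-\gamma)$ |
| $\alpha,\ \rho=\alpha H$ | Bounds on slow movement in one period and in $H$ periods |
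| $P_x,\ r,\ b$ | Fast kernel, reward, mean slow increment |
| $L,\ L_b$ | Lipschitz constants |
| $T,\ s=\alpha T$ | Freezing length, bound on slow movement in $T$ periods |
| $k$ | Number of upper-level stages |
| $\beta,\ \lambda=1-\beta$ | Upper-level discount factor and its complement |

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The letter $C$ denotes a sufficiently large universal constant.

### 3.1 Base Model

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. The fast space $\mathcal Y$ has $n\ge2$ elements, and the action space $\mathcal A$ is finite.

Taking action $a$ in state $(x,y)$ earns $r(x,y,a)\in[0,1]$. The next fast state has law $P_x(\cdot\mid y,a)$. The next slow state is $\Pi(x+\xi)$, where the random increment satisfies
$$
|\xi|\le\alpha,\qquad \mathbb E[\xi\mid x,y,a]=b(x,y,a).
$$
The increment may be correlated with the fast transition.

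Fix an initial state $(x_0,y_0)$. The normalized value of a policy is $u^\pi=(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tr_t$. Let $u^*$ be its supremum over randomized, history-dependent policies. The *regret* of $\pi$ is $u^*-u^\pi$.

**Assumption 1 (Lipschitz properties).** There are $L>0$ and $L_b\ge0$ such that, for all $x,x',y,a$ and all $z\ne y$,
$$
\begin{aligned}
|r(x,y,a)-r(x',y,a)|&\le L|x-x'|,\\
|b(x,y,a)-b(x',y,a)|&\le \alpha L_b|x-x'|,\\
P_x(z\mid y,a)&\le e^{L|x-x'|}P_{x'}(z\mid y,a).
\end{aligned}
$$

The last condition covers logit choice and proportional hazards, with arbitrarily small baseline probabilities. Absorbing states and periodic chains are allowed. Unlike Wang and Jiang, we put no metric on $\mathcal Y$ and assume nothing about the value function. Our condition on the slow drift is stronger than theirs, so neither set of assumptions contains the other.

**Definition 1.** The slow state is *exogenous* if $b(x,y,a)$ does not depend on $(y,a)$. Otherwise it is *endogenous*.

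A slowly time-varying MDP is the exogenous case $x_t=t/H$, for which $\rho=1$ and $L_b=0$.

### 3.2 Stale Systems

An *$\omega$-stale system* differs from the base model in one respect. In period $t$, the reward and the law of the next fast state are evaluated at a history-dependent point $\tilde x_t\in\mathcal X$ with $|\tilde x_t-x_t|\le\omega$. The slow increment keeps its law at the true state.

Freezing for $T$ periods at a time corresponds to $\tilde x_t=x_{T\lfloor t/T\rfloor}$ and $\omega=\alpha T$. We denote the optimal value of this system by $u_T^*$. We will bound both the modeling error $|u_T^*-u^*|$ and the regret of an explicit policy in the base model.

## 4 Freezing with Random Release

We first explain why FSVI needs to be modified.

**Remark 1.** Let $x_t=\min(4t/H,1)$. In period 1 the agent chooses irreversibly between the reward streams $1/2$ and $x_t$. For every $T\ge2$, FSVI leaves this choice to its lower level, which has zero terminal value and sees $x_1=4/H$. For large $H$ it picks the constant stream, and its regret tends to $4(1-e^{-1/4})-1/2>1/3$.

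Our lower level therefore sees the upper-level value. We also make the duration of a freeze geometric, so that each lower-level policy is stationary.

### 4.1 The Lower-Level MDP

Fix integers $1\le T\le H$ and $k\ge1$, and set
$$
s=\alpha T,\qquad p=\frac1{T+1},\qquad \beta=\frac{H}{H+T},\qquad \lambda=1-\beta,\qquad \sigma=\gamma\beta T.
$$
Let $\mathcal G\subseteq\mathcal X$ contain $x_0$ and have a point within $s/(2k)$ of every point of $\mathcal X$. Let $\phi(x,y,a)$ be a nearest point of $\mathcal G$ to $\Pi(x+Tb(x,y,a))$. In the exogenous case we always take $\mathcal G=\mathcal X$, so there is no rounding.

At a frozen state $x$, the agent picks an action and tosses a coin. With probability $1-p$, one period passes and $x$ stays fixed. With probability $p$, the slow state is *released*: it moves instantly to $\phi(x,y,a)$, and the agent collects a continuation value $V$. The Bellman equation is
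$$
J(y)=\max_a\Big\{(1-p)\big[(1-\gamma)r(x,y,a)+\gamma P_x^aJ(y)\big]+p\,V(\phi(x,y,a),y)\Big\},\tag{1}
$$
where $P_x^aJ(y)=\sum_zP_x(z\mid y,a)J(z)$. The coefficients satisfy
$$
\big(p,\ (1-p)(1-\gamma),\ (1-p)\gamma\big)=\frac{(\beta,\ \lambda,\ \sigma)}{1+\sigma}.\tag{2}
$$
Hence (1) is equivalent to
$$
J(y)=\max_a\Big\{\lambda r(x,y,a)+\beta V(\phi(x,y,a),y)+\sigma(P_x^a-I)J(y)\Big\}.\tag{3}
$$

The right side of (1) is a monotone contraction in $J$. This gives a unique solution and the usual *comparison principle*: any vector satisfying (3) with "$\ge$" dominates the solution, and likewise with "$\le$". In particular, $V\mapsto J$ preserves $[0,1]$ and is a $\beta$-contraction. Note that $\beta\approx\gamma^T$ when $T\ll H$.

### 4.2 The Upper-Level Recursion

**Algorithm 1 (FSVI with random release).**

*Planning.* Set $V_k\equiv0$. For $j=k-1,\dots,0$ and $x\in\mathcal G$, solve (3) with $V=V_{j+1}$. Call the solution $V_j(x,\cdot)$, and let $\pi_j(x,\cdot)$ be a maximizing policy.

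*Execution of the policy $\hat\pi$.* Start with $(j,\hat x)=(0,x_0)$. While $j<k$, repeat:

1. Set $a=\pi_j(\hat x,y)$, where $y$ is the current fast state.
2. With probability $p$, replace $(j,\hat x)$ by $(j+1,\phi(\hat x,y,a))$. Otherwise, play $a$ in the real system.

Once $j=k$, act arbitrarily.

Each stage lasts $T$ periods on average. The policy never reads the true slow state after time zero.

### 4.3 Computational Cost

Each lower-level problem is a linear program with $n$ variables and $n|\mathcal A|$ constraints. The horizon enters only through its coefficients. In general there are $k|\mathcal G|$ such programs. In the exogenous case, the frozen states $\hat x_0,\hat x_1,\dots$ form one deterministic sequence, and only $k$ programs are needed.

## 5 Theoretical Analysis

Section 5.1 reduces both errors to the change in the value vector at a release. Section 5.2 bounds that change, and Section 5.3 states the main result. Assumption 1 is in force throughout.

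### 5.1 A General Lemma

Define
$$
D=\sup\big\|V_j(x,\cdot)-V_{j+1}(\phi(x,y,a),\cdot)\big\|.
$$
The supremum is over $j<k$, all $(y,a)$, and all $x$ reachable from $x_0$ by $j$ releases.

**Lemma 5.1.** *In any $\omega$-stale system, every policy has value at most $V_0(x_0,y_0)+\mathcal E$, and $\hat\pi$ has value at least $V_0(x_0,y_0)-\mathcal E$. Here*
$$
\mathcal E=2\beta^k+16nL(\omega+\Sigma)\big(1+k(D+\lambda)\big),\qquad \Sigma=10s\sqrt k\,e^{L_bsk}.
$$

*Proof.* See Appendix A. ∎

The quantity $\Sigma$ bounds the expected largest gap between the true and frozen slow states. The lemma charges for this gap once per release, whereas a simulation argument charges once per period.

### 5.2 How Quickly the Values Change

**Proposition 5.1.**

*(a) If the slow state is exogenous, then $D\le800\,n^2(Ls+\lambda)$.*

*(b) In general, $1+k(D+\lambda)\le2e^{2\Lambda}$, where $\Lambda=k(L_bs+24nLs+2\lambda)$.*

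*Proof.* See Appendix B. ∎

Part (a) is the main technical step. It says that optimal values move at most $O(n^2)$ times as fast as the data and the discounting, however slowly the fast state mixes.

### 5.3 Freezing Error and Regret

For $\ell\ge1$, define
$$
K=\begin{cases}
Cn^3(1+L\rho)^2\,\ell^{3/2}e^{4L_b\rho\ell}&\text{if the slow state is exogenous,}\\[2pt]
\exp\{C\ell(1+L_b\rho+nL\rho)\}&\text{otherwise.}
\end{cases}
$$

**Theorem 5.1.** *For every integer $1\le T\le H$ and every $\ell\ge1$, the following hold.*

*(i) Freezing for $T$ periods at a time changes the optimal value by*
$$
|u_T^*-u^*|\le4e^{-\ell}+K\Big(\frac TH+\frac1{\sqrt H}\Big).
$$

*(ii) Algorithm 1 with $k=\lceil\ell/\lambda\rceil$ has regret in the base model*
$$
u^*-u^{\hat\pi}\le4e^{-\ell}+K\sqrt{T/H}.
$$

*Proof.* See Appendix C. ∎

For $T\ge\sqrt H$ and $L_b=0$, the rate in (i) is optimal up to logarithms and the dependence on $n$. Indeed, the reward $r=x$ with $x_t=\min(t/H,1)$ already gives an error of order $T/H$.

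**Corollary 5.1.** *Fix $L,L_b,\rho$, and let $0<\varepsilon\le1/2$. Set $\ell=\log(8/\varepsilon)$ and $T=\lfloor H\varepsilon^2/(4K^2)\rfloor$. For every $H\ge4K^2/\varepsilon^2$, Algorithm 1 with $k=\lceil\ell/\lambda\rceil$ has regret at most $\varepsilon$. The number of frozen MDPs it solves is*

- *$\tilde O(n^6\varepsilon^{-2-8L_b\rho})$ if the slow state is exogenous, where $\tilde O$ hides powers of $\log(1/\varepsilon)$;*
- *$\varepsilon^{-O(dn)}$ in general, for a suitable grid, if $\mathcal X$ has fixed finite diameter.*

*Proof.* See Appendix C. ∎

## 6 Lower Bounds

A *planner* knows the state and action spaces, the initial state and all constants. It may *inspect* a slow state $x$, which reveals all rewards and transition laws out of $\{x\}\times\mathcal Y$. Inspections may be adaptive and randomized, and computation is free. The planner then outputs a policy. Algorithm 1 needs at most one inspection per frozen MDP.

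**Theorem 6.1.** *Let $m,N\ge1$ be integers. Consider models satisfying Assumption 1 with $n=4m+3$, two actions, $\mathcal X=[0,2]\times[-1,1]$, $L=1$ and $L_b=\rho=2$. For all sufficiently large $H$, every planner making at most $N$ inspections has expected regret at least $10^{-4}(4N)^{-8/m}$ on some such model.*

*Consequently, a horizon-free guarantee of regret $\varepsilon$ requires*
$$
N\ge\tfrac14\,(10^4\varepsilon)^{-(n-3)/32}.
$$

*Proof.* See Appendix D.1. ∎

**Proposition 6.1.** *Replace the last condition of Assumption 1 by $|P_x(z\mid y,a)-P_{x'}(z\mid y,a)|\le|x-x'|$. Let $n=4$ and $x_t=\min(t/H,1)$. For large $H$, every planner making at most $\sqrt H/40$ inspections has expected regret at least $1/12$ on some such model.*

*Proof.* See Appendix D.2. ∎

## 7 Interpreting the Bounds

The results give three regimes for the worst-case number of frozen models needed over long horizons.

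| What is Lipschitz in $x$ | Slow state | Frozen models for regret $\varepsilon$ |
|---|---|---|
| Log-probabilities | Exogenous | $\mathrm{poly}(n/\varepsilon)$ |
| Log-probabilities | Endogenous, $d=2$ | $\varepsilon^{-\Theta(n)}$ |
| Probabilities only | A clock | $\Omega(\sqrt H)$ |

The first two rows differ because of feedback. A chain on $n$ states can turn a relative perturbation $\delta$ into a change of order $n\delta$ in its occupation frequencies. If those frequencies drive the slow state, the change creates a new perturbation. Errors then grow like $e^{cnt/H}$, while discounting damps them only like $e^{-t/H}$.

With an exogenous slow state, the same growth could in principle occur through the value function, since the error in Lemma 5.1 depends on $D$. Proposition 5.1(a) rules this out. If some value changed quickly, then quick changes would persist along an optimal trajectory. They would keep spreading the values apart, which is impossible inside $[0,1]$.

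## 8 Conclusion

A slow state can be frozen for a fixed fraction of the horizon without any mixing assumption. Planning then has polynomial cost in the number of fast states when the slow state is exogenous. With feedback, the cost is necessarily exponential.

Our results concern planning with known frozen models and bounded $\rho$. We do not claim that the power $n^3$ or the rate $\sqrt{T/H}$ for policy regret is optimal. We also leave open the case of diffusive slow states with steps of order $H^{-1/2}$.

## Appendix A: Proof of Lemma 5.1

### A.1 Technical Lemmas

For $J\in[0,1]^{\mathcal Y}$ and $\theta\ge0$, define
$$
\Phi J(y)=\frac1n\sum_z\min\{J(y),J(z)\},\qquad J^\theta=J+\theta\,\Phi J.
$$
Then $0\le\Phi J\le1$ and $\|\Phi J-\Phi W\|\le\|J-W\|$. The correction puts a small concave kink at each of the $n$ values of $J$. The next lemma shows that these kinks absorb a relative perturbation, however large $\sigma$ is.

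**Lemma A.1.** *Let $J,W\in[0,1]^{\mathcal Y}$, $r\in[0,1]$ and $y\in\mathcal Y$. Let $P,P'$ be stochastic matrices with $e^{-\delta}P(y,z)\le P'(y,z)\le e^\delta P(y,z)$ for $z\ne y$, and let $4n\delta\le\theta\le1$. If*
$$
\lambda r+\beta W(y)+\sigma(P-I)J(y)\le J(y),
$$
*then*
$$
\lambda r+\beta W^\theta(y)+\sigma(P'-I)J^\theta(y)\le J^\theta(y)+\theta\big(2\|J-W\|+\lambda\big).
$$

*Proof.* We have $J^\theta=\psi\circ J$ for the increasing concave function $\psi(t)=t+\frac\theta n\sum_z\min\{t,J(z)\}$. Let $c_-$ and $c_+$ be its left and right slopes at $J(y)$. They lie in $[1,1+\theta]$ and differ by at least $\theta/n$. Hence
$$
\log\frac{c_-}{c_+}\ge\frac{c_--c_+}{c_-}\ge\frac\theta{2n}\ge2\delta.
$$
Put $c=e^\delta c_+$, so that $1\le c\le e^{-\delta}c_-\le1+\theta$. By concavity, using $c_+$ when $J(z)>J(y)$ and $c_-$ when $J(z)<J(y)$,
$$
P'(y,z)\big(J^\theta(z)-J^\theta(y)\big)\le c\,P(y,z)\big(J(z)-J(y)\big).
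$$
Let $g=\lambda r+\beta W(y)$, and note that $J(y)-g\le\|J-W\|+\lambda$. Summing over $z$ and using the hypothesis gives
$$
\sigma(P'-I)J^\theta(y)\le c\,(J(y)-g)\le J(y)-g+\theta\big(\|J-W\|+\lambda\big).
$$
The claim follows because $\beta\Phi W(y)-\Phi J(y)\le\|J-W\|$. ∎

Now fix an $\omega$-stale system and a policy. If the policy is not $\hat\pi$, attach release coins to it as follows. In each period, let it choose its action $a$. Toss coins until the first non-release, updating $(j,\hat x)$ as in Algorithm 1, and then play $a$. This does not change the value of the policy.

Index the tosses by $i=0,1,\dots$. Let $x_i,\hat x_i,y_i,j_i$ be the current values before toss $i$, and let $t_i$ be the number of periods elapsed. Write $\mathbb E_i$ for expectation given the history, including the chosen action but excluding toss $i$. Set
$$
\Delta_i=x_i-\hat x_i,\qquad \theta_i=4nL\Big(\omega+\max_{l\le i}|\Delta_l|\Big),\qquad M=k(T+1).
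$$
Let $\tau$ be the first $i$ at which $j_i=k$, $\theta_i>1$ or $i=M$.

**Lemma A.2.** $\mathbb E\max_{i\le\tau}|\Delta_i|\le\Sigma$.

*Proof.* Let $h=s/(2k)$. Projection onto $\mathcal X$ is nonexpansive. So a real period gives $|\Delta_{i+1}|\le|\Delta_i+\xi|$, and a release gives $|\Delta_{i+1}|\le|\Delta_i-Tb(\hat x_i,y_i,a)|+h$. Since $1-p=pT$,
$$
\begin{aligned}
\mathbb E_i|\Delta_{i+1}|^2-|\Delta_i|^2
&\le p\Big[2T\big\langle\Delta_i,\,b(x_i,y_i,a)-b(\hat x_i,y_i,a)\big\rangle+T\alpha^2+(s+h)^2+2h|\Delta_i|\Big]\\
&\le p\big[\chi|\Delta_i|^2+6s^2\big],
\end{aligned}
$$
where $\chi=2L_bs+1/k$. The last step uses $2h|\Delta_i|\le|\Delta_i|^2/k+kh^2$.

Therefore $(1+p\chi)^{-i}|\Delta_i|^2+6ps^2(M-i)$, stopped at $\tau$, is a nonnegative supermartingale. It starts at $6ks^2$, and $(1+p\chi)^M\le e^{1+2L_bsk}$. The maximal inequality gives
$$
\mathbb P\Big(\max_{i\le\tau}|\Delta_i|\ge\zeta\Big)\le\frac{6ks^2e^{1+2L_bsk}}{\zeta^2}\le\frac{(\Sigma/2)^2}{\zeta^2}.
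$$
Integrating the minimum of this bound and $1$ proves the claim. ∎

### A.2 Proof of Lemma 5.1

Let $J_i=V_{j_i}(\hat x_i,\cdot)$ and
$$
Z_i=(1-\gamma)\sum_{t<t_i}\gamma^tr_t+\gamma^{t_i}J_i^{\theta_i}(y_i).
$$
Fix $i<\tau$, with action $a$ and stale point $\tilde x$. Put $W=V_{j_i+1}(\phi(\hat x_i,y_i,a),\cdot)$. Replacing $\theta_{i+1}$ by $\theta_i$ lowers $Z_{i+1}$ by at most $\theta_{i+1}-\theta_i$. After this replacement, (2) shows that the conditional drift of $Z$ equals
$$
\frac{\gamma^{t_i}}{1+\sigma}\Big[\lambda r(\tilde x,y_i,a)+\beta W^{\theta_i}(y_i)+\sigma(P_{\tilde x}^a-I)J_i^{\theta_i}(y_i)-J_i^{\theta_i}(y_i)\Big].
$$
We have $4nL|\tilde x-\hat x_i|\le\theta_i\le1$. So the reward at $\tilde x$ is within $\theta_i$ of the reward at $\hat x_i$, and Lemma A.1 applies by (3). It follows that
$$
\mathbb E_i[Z_{i+1}-Z_i]\le\mathbb E_i[\theta_{i+1}-\theta_i]+\frac{2\theta_i(D+\lambda)}{1+\sigma}.
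$$
The sequence $\theta_i$ is nondecreasing, $Z_0\le V_0(x_0,y_0)+\theta_0$, and $M/(1+\sigma)=k/\beta\le2k$. Summing over $i<\tau$ yields
$$
\mathbb EZ_\tau\le V_0(x_0,y_0)+\big(1+4k(D+\lambda)\big)\mathbb E\theta_\tau.
$$

The value of the policy is at most $\mathbb EZ_\tau+\mathbb E\gamma^{t_\tau}$. We bound the last term by considering the three ways of stopping.

- The expected discount factor at the $k$th release is $\big(p/(1-(1-p)\gamma)\big)^k=\beta^k$.
- If $\tau=M$, then $t_\tau\ge kT$, and $\gamma^{kT}\le e^{-kT/H}\le\beta^k$.
- The event $\theta_\tau>1$ has probability at most $\mathbb E\theta_\tau$.

Thus $\mathbb E\gamma^{t_\tau}\le2\beta^k+\mathbb E\theta_\tau$. Lemma A.2 gives $\mathbb E\theta_\tau\le4nL(\omega+\Sigma)$, which proves the upper bound.

Under $\hat\pi$, the chosen action attains the maximum in (3). Since $\lambda+\beta=1$, the hypothesis of Lemma A.1 then also holds for $1-r$, $1-J_i$ and $1-W$. Repeating the argument with these quantities proves the lower bound. ∎

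## Appendix B: Proof of Proposition 5.1

### B.1 A Technical Lemma

For a probability vector $\nu$ and $v\in\mathbb R^{\mathcal Y}$, let
$$
G(\nu,v)=\sum_{y,z}\nu(y)\nu(z)|v(y)-v(z)|=2\int F(t)\big(1-F(t)\big)\,dt,
$$
where $F(t)=\nu\{v\le t\}$. The integral shows that $G$ is concave in $\nu$. It also shows that $0\le G\le1/2$ when $v\in[0,1]^{\mathcal Y}$.

**Lemma B.1.** *Let $Q=\sigma(P-I)$ for a stochastic matrix $P$. Let $\nu,\nu'$ be probability vectors with $\nu=\nu'(I-Q)$, and let $g=(I-Q)v$. Then*
$$
G(\nu',g)-G(\nu,v)\ge2\sum_y\nu'(y)^2\,|g(y)-v(y)|.
$$

*Proof.* Put $w_z(y)=|v(y)-v(z)|$ and $\epsilon_{yz}=\operatorname{sgn}(v(y)-v(z))$, with $\operatorname{sgn}0=0$. Concavity in $\nu$ and the identity $\nu-\nu'=-\nu'Q$ give
$$
G(\nu,v)\le G(\nu',v)-2\sum_{y,z}\nu'(y)\nu'(z)\,Qw_z(y).
$$
The inequality $|g(y)-g(z)|\ge\epsilon_{yz}(g(y)-g(z))$ gives
$$
G(\nu',g)\ge G(\nu',v)-2\sum_{y,z}\nu'(y)\nu'(z)\,\epsilon_{yz}\,Qv(y).
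$$
The difference is therefore at least $2\sum_{y,z}\nu'(y)\nu'(z)\big[Qw_z(y)-\epsilon_{yz}Qv(y)\big]$. Each bracket equals
$$
\sum_{y'\ne y}Q(y,y')\big[w_z(y')-w_z(y)-\epsilon_{yz}(v(y')-v(y))\big],
$$
which is nonnegative by convexity of the absolute value. For $z=y$, the bracket is at least $|Qv(y)|=|g(y)-v(y)|$. Keeping only these terms proves the claim. ∎

### B.2 Proof of Part (a)

Let $v_j=V_j(\hat x_j,\cdot)$ along the deterministic sequence of frozen states. Write $P_j,r_j,\pi_j$ for the corresponding kernel, reward and maximizing policy. For $j\ge k$, set $v_j=0$, $r_j=0$ and $P_j=P_{k-1}$, and let $\pi_j$ be arbitrary. Then (3) holds at every stage $j\ge0$, and $D=\max_j\|v_j-v_{j+1}\|$.

Let $\eta=Ls+\lambda$ and $\theta=4n\eta$, so that $\lambda\le\eta\le\theta/8$. Off-diagonal entries of consecutive kernels agree within a factor $e^\eta$. Consecutive rewards differ by at most $\eta$, except between stages $k-1$ and $k$, where they differ by at most $1$.

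Suppose, for a contradiction, that $D>200n\theta$. Then $\theta<1/400$. Choose $j_0$, $\iota\in\{-1,1\}$ and $y^*$ such that $v_{j_0}(y^*)-v_{j_0+\iota}(y^*)=D$. Let
$$
m=\lfloor1/(24\theta)\rfloor\ge1/(48\theta),\qquad Q_j=\sigma(P_j^{\pi_j}-I),\qquad g_j=\lambda r_j^{\pi_j}+\beta v_{j+1}.
$$
By (3), $g_j=(I-Q_j)v_j$.

**Step 1: the large difference persists.** For $j\ge j_0$, define
$$
f_j=D+v_{j+\iota}^\theta-v_j.
$$
Then $f_j\ge0$ and $f_{j_0}(y^*)\le\theta$.

Apply Lemma A.1 to the Bellman inequality of stage $j+\iota$, with the actions $\pi_j$ and $P'=P_j^{\pi_j}$. Subtracting the identity $g_j+Q_jv_j=v_j$ gives
$$
Q_jf_j+f_{j+1}-f_j\le\lambda(f_{j+1}-D)+\theta(2D+\lambda)+\lambda\|r_j-r_{j+\iota}\|.
$$
Since $f_{j+1}-D\le D+\theta\le2D$, the right side is at most
$$
\kappa_j=3\theta D+\lambda\,\mathbf 1\big\{\{j,j+\iota\}=\{k-1,k\}\big\}.
$$

Consider a Markov chain on pairs $(j,y)$, started at $(j_0,y^*)$. With probability $\sigma/(1+\sigma)$, it moves $y$ according to $P_j^{\pi_j}$. Otherwise, it increases $j$ by one. Stop the chain when $j=j_0+m$. The preceding inequality says that
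$$
f_j(y)+\sum_{l=j}^{j_0+m-1}\kappa_l
$$
is a nonnegative supermartingale along this chain. Its initial value is at most $\theta+3m\theta D+\lambda\le D/4$. With probability at least $1/2$, it stays below $D/2$ throughout. On that event, $v_j(y)-v_{j+\iota}(y)>D/2$ at every visited pair.

Let $Y_j$ be the fast state on entering stage $j$, and let $\nu_j$ be its law. The chain visits both $(j,Y_{j+1})$ and $(j+1,Y_{j+1})$. Using the first pair if $\iota=1$ and the second if $\iota=-1$, we obtain
$$
\nu_{j+1}\big\{y:\ |v_j(y)-v_{j+1}(y)|>D/2\big\}\ge\tfrac12\qquad(j_0\le j<j_0+m).\tag{4}
$$

**Step 2: persistence spreads the values.** The number of fast moves in a stage is geometric, so $\nu_{j+1}=\nu_j(I-Q_j)^{-1}$. Since $\|g_j-v_{j+1}\|\le\lambda$, we have $|g_j-v_j|\ge D/4$ on the set in (4). By the Cauchy–Schwarz inequality, the squares of $\nu_{j+1}$ sum to at least $1/(4n)$ on that set. Lemma B.1 now gives
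$$
G(\nu_{j+1},v_{j+1})\ge G(\nu_{j+1},g_j)-2\lambda\ge G(\nu_j,v_j)+\frac D{8n}-2\lambda.
$$
Summing over the $m$ stages and using $0\le G\le1/2$,
$$
D\le8n\Big(\frac1{2m}+2\lambda\Big)\le8n\Big(24\theta+\frac\theta4\Big)=194n\theta.
$$
This is a contradiction. Hence $D\le200n\theta=800n^2\eta$. ∎

### B.3 Proof of Part (b)

For $x,x'\in\mathcal G$, let $\theta(x,x')=4nL(|x-x'|+s)$, and put $\chi=L_bs+1/k$. For a common pair $(y,a)$, abbreviate $\phi x=\phi(x,y,a)$. Assumption 1 and the mesh of $\mathcal G$ imply
$$
\theta(\phi x,\phi x')\le(1+\chi)\,\theta(x,x'),\qquad \theta(x,\phi x)\le12nLs.\tag{5}
$$
Let $B_j=2(1+\chi+24nLs+2\lambda)^{k-j}$. We prove by backward induction that, for all $x,x',y$,
$$
V_j(x',y)\le V_j(x,y)+\theta(x,x')\big[\Phi V_j(x,\cdot)(y)+B_j-1\big].\tag{6}
$$

The case $j=k$ is immediate. Assume (6) at $j+1$. Because the recursion is a contraction, $\|V_j-V_{j+1}\|\le\|V_{k-1}-V_k\|\le\lambda$. Applying (6) in both directions and using (5), we get
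$$
\|V_j(x,\cdot)-V_{j+1}(\phi x,\cdot)\|\le\lambda+12nLsB_{j+1}.\tag{7}
$$

Fix $x,x'$ and write $\theta=\theta(x,x')$. If $\theta>1$, then (6) is trivial. Otherwise, fix $(y,a)$, and let $J=V_j(x,\cdot)$ and $W=V_{j+1}(\phi x,\cdot)$. The induction hypothesis and (5) give
$$
V_{j+1}(\phi x',y)\le W^\theta(y)+\theta\big[(1+\chi)B_{j+1}-1\big].
$$
Also $r(x',y,a)\le r(x,y,a)+\theta$. Lemma A.1 and (7) therefore yield
$$
\begin{aligned}
&\lambda r(x',y,a)+\beta V_{j+1}(\phi x',y)+\sigma(P_{x'}^a-I)J^\theta(y)\\
&\qquad\le J^\theta(y)+\theta\big[(1+\chi+24nLs)B_{j+1}+4\lambda-1\big]\le J^\theta(y)+\theta(B_j-1).
\end{aligned}
$$
So $J^\theta+\theta(B_j-1)$ satisfies (3) at $x'$ with "$\ge$". The comparison principle proves (6).

Finally, $B_j\le2e^{1+\Lambda}$. By (7), $1+k(D+\lambda)\le1+\Lambda+e\Lambda e^\Lambda\le2e^{2\Lambda}$. ∎

## Appendix C: Proofs of Theorem 5.1 and Corollary 5.1

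Let $k=\lceil\ell/\lambda\rceil$. Since $T/(2H)\le\lambda\le T/H$ and $s=\rho T/H$,
$$
\beta^k\le e^{-\ell},\qquad k\lambda\le2\ell,\qquad ks\le4\rho\ell,\qquad \Sigma\le20\rho\sqrt\ell\,e^{4L_b\rho\ell}\sqrt{T/H}.
$$
Proposition 5.1 bounds $1+k(D+\lambda)$ by $Cn^2(1+L\rho)\ell$ in the exogenous case. In general, it gives the bound $\exp\{C\ell(1+L_b\rho+nL\rho)\}$.

Lemma 5.1 with $\omega=0$ gives $u^*-u^{\hat\pi}\le2\mathcal E$, which is (ii).

For (i), apply Lemma 5.1 to Algorithm 1 with its freezing length set to $1$, and with $\omega=\rho T/H$. Both the base model and the $T$-frozen system are $\omega$-stale. Their optimal values are therefore within $\mathcal E$ of the same number $V_0(x_0,y_0)$. The estimates above, now with $\sqrt{1/H}$ in the bound on $\Sigma$, give (i).

For the corollary, each term in (ii) is at most $\varepsilon/2$. Moreover, $k\le4\ell H/T\le32\ell K^2/\varepsilon^2$, which gives the exogenous count.

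In general, let $\mathcal G$ be a maximal $h$-separated set containing $x_0$, where $h=s/(2k)\ge\rho(T/H)^2/(8\ell)$. Then $|\mathcal G|\le(1+2\operatorname{diam}(\mathcal X)/h)^d$. Since $K=\varepsilon^{-O(n)}$, we obtain $k|\mathcal G|=\varepsilon^{-O(dn)}$. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 6.1

**The models.** Let $w=1/(4N)$. Choose a sign $\varsigma\in\{-1,1\}$ and one of the $2N$ centers $c^*\in\{w,3w,\dots,1-w\}$. Put $\psi(c)=\varsigma\,(w-|c-c^*|)_+$.

The slow state is $(c,q)\in[0,2]\times[-1,1]$, initially $(0,0)$. The fast states are a start state and the pairs $(\iota,i)$ with $\iota\in\{-1,1\}$ and $i\in\{-m,\dots,m\}$.

At the start state, the agent chooses $\iota$ and moves to $(\iota,0)$. Later actions have no effect. The coordinate $i$ moves to $i\pm1$ with probability $e^{\pm q}/4$, with moves out of range suppressed. The reward and the slow increment are
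$$
r=\frac{1+\iota q}2,\qquad \xi=\frac1H\Big(1,\ \psi(c)+(c-1)_+(1-q^2)\frac im\Big),
$$
where $\iota=i=0$ at the start state. Assumption 1 holds with $\alpha=2/H$, $L=1$ and $L_b=2$. For large $H$, the projection never affects $q$.

The law of $(q_t)$ does not depend on $\iota$. Choosing $\iota=\varsigma$ rather than $-\varsigma$ therefore gains
$$
A_H=\varsigma(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^tq_t.
$$

**The limit of $A_H$.** By symmetry, assume $\varsigma=1$. At fixed $q$, the stationary law of $i$ is proportional to $e^{2qi}$. Let $\mu(q)$ be the mean of $i/m$ under this law.

The Poisson equation $(I-P_q)h_q=i/m-\mu(q)$ has a solution that is bounded and Lipschitz in $q$, with constants depending only on $m$. Substitute it into
$$
\frac1H\sum_{1\le t<t'}(c_t-1)_+(1-q_t^2)\Big(\frac{i_t}m-\mu(q_t)\Big).
$$
Because $(c_t,q_t)$ moves by $O(1/H)$ per period, summation by parts leaves a martingale with $O(1/H)$ increments and a remainder of size $O(1/H+t'/H^2)$. The sum thus tends to zero in probability, uniformly for $t'/H$ in a bounded interval.

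By Gronwall's inequality, $q_{\lfloor zH\rfloor}$ converges in probability to the solution $\bar q(z)$ of
$$
\bar q\,'=\psi(c)+(c-1)_+(1-\bar q^2)\mu(\bar q),\qquad c=\min(z,2),\qquad \bar q(0)=0.
$$
Dominated convergence gives $A_H\to\int_0^\infty e^{-z}\bar q(z)\,dz$.

The function $\mu$ is increasing and $\mu(0)=0$. For $0\le q\le1/(2m)$,
$$
\mu(q)=\frac{\sum_{i=1}^m2(i/m)\sinh(2qi)}{\sum_{i=-m}^m\cosh(2qi)}\ge\frac{(4q/m)\sum_{i=1}^mi^2}{2(2m+1)}\ge\frac{mq}3.
$$
So $\bar q$ is nondecreasing and $\bar q(2)\ge\int\psi=w^2$. While $z\ge2$ and $\bar q\le1/2$, we have $\bar q\,'\ge\min(m\bar q/4,\,1/8)$. It follows that $\bar q(z)\ge1/2$ for $z\ge6+(8/m)\log(1/w)$.

The limit of $A_H$ is therefore at least $\frac12e^{-6}w^{8/m}$. For large $H$, all $4N$ models satisfy $A_H\ge\frac14e^{-6}w^{8/m}$.

**Hiding the sign.** Draw $c^*$ and $\varsigma$ independently and uniformly. Fix the planner's random bits and run it on the model with $\psi\equiv0$. Its inspections meet at most $N$ of the $2N$ open intervals $(c^*-w,c^*+w)$.

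With probability at least $1/2$, the true interval is missed. The planner then receives the same answers as for $\psi\equiv0$, so its first action is independent of $\varsigma$. That action is thus wrong with probability at least $1/4$. The expected regret is at least $e^{-6}w^{8/m}/16\ge10^{-4}(4N)^{-8/m}$. ∎

### D.2 Proof of Proposition 6.1

The start state pays nothing. From it, the agent moves to a safe state or a risky state. The safe state is absorbing and pays $0.7$. The risky state pays $1$ and moves with probability $\psi(x)$ to an absorbing state that pays $0$.

Let $w=4/\sqrt H$. The function $\psi$ is either zero or one of $M=\lfloor\sqrt H/16\rfloor$ tents $(w-|x-c^*|)_+$ with disjoint open supports in $[0,1/2]$. Each choice is 1-Lipschitz.

If $\psi\equiv0$, the risky choice has value $\gamma$. If $\psi$ is a tent, the failure probabilities up to period $H/2$ sum to at least $(wH-1)w/2\ge7$. The risky choice then has value at most $1-\gamma^{H/2+1}(1-e^{-7})$, which is below $0.4$ for large $H$. In both cases, the wrong choice costs at least $1/4$.

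Let $p_0$ be the probability that the planner's policy makes the risky choice when $\psi\equiv0$. For large $H$, the planner makes at most $M/2$ inspections. As in Appendix D.1, its policy makes the risky choice with probability at least $p_0/2$ against a uniformly random tent. Its worst-case expected regret is therefore at least $\frac14\max(1-p_0,\,p_0/2)\ge\frac1{12}$. ∎
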